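\documentclass[sigconf,nonacm]{acmart}
\usepackage[capitalise]{cleveref}

\newcommand{\alg}{\mathbb{A}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\nil}{\mathfrak{n}}
\newcommand{\seq}{\boldsymbol{s}}
\newcommand{\genby}[1]{\langle #1 \rangle}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\coker}{\operatorname{coker}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\smat}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}

\begin{document}

\title[Universality for Linear Recurrences and Hankel Matrices]{Universality for Linear Recurrences and Hankel Matrices of Balanced Random Sequences over Finite Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

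\begin{abstract}
  The order of recurrence of a finite sequence and the rank of its Hankel
  matrix have classical distributions when the terms are uniform in a finite
  field. We consider scalar sequences over any finite commutative ring $\alg$,
  such as $\FF_q[x]/\genby{x^d}$ or $\ZZ/M\ZZ$. The terms are independent and
  \emph{balanced}: each one avoids any given coset of a proper additive
  subgroup with probability at least a fixed $\varepsilon>0$. We prove that
  the order of the first $n$ terms, and the cokernel of the $n\times n$ Hankel
  matrix, are distributed as for uniform terms, up to $O(n^{-1/9}\log n)$ in
  total variation. We determine these distributions when $\alg$ is a chain
  ring. In particular, a Hankel or Toeplitz matrix built from i.i.d.\
  nonconstant terms in a prime field $\FF_p$ is singular with probability
  tending to $1/p$; this was known for laws close to uniform. For i.i.d.\
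  integer terms that are nonconstant modulo $p$, the $p$-part of the cokernel
  has an explicit limit law, which is not the Cohen--Lenstra law. The proof
  uses entropy to show that a random walk on a space of lattices over
  $\alg((1/y))$ equidistributes.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The length of the shortest linear recurrence of a sequence, called its
\emph{order} or linear complexity, is a basic invariant in computer algebra,
coding theory and cryptography. Over a field it is computed by the
Berlekamp--Massey algorithm \cite{Berlekamp,Massey}. Reeds and Sloane
\cite{ReedsSloane} and Kurakin \cite{Kurakin} extended this algorithm to finite
rings. Hyun, Neiger and Schost \cite{HNS} gave faster methods for sequences of
truncated polynomials, which read the recurrences of
$\seq=(S_0,S_1,\ldots)$ from the kernel of a Hankel matrix or from Pad\'e
approximants. On random input, the order and the Hankel matrix
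$H_n=(S_{i+j})_{0\le i,j<n}$ are well understood when the terms are uniform in
a finite field $\FF_q$. The distribution of the order is known exactly
\cite{Gustavson,Rueppel}, and so is that of the rank
\cite{Daykin,KaltofenLobo}: for instance, $H_n$ is singular with probability
$1/q$.

In this paper, we show that these distributions are universal, over fields as
well as over rings. Let $\alg$ be a finite commutative ring. Suppose that the
$S_i\in\alg$ are independent, and that each of them lies in any given coset of
a proper additive subgroup with probability at most $1-\varepsilon$. Then the
order of $(S_0,\ldots,S_{n-1})$ and the cokernel of $H_n$ have the same
distributions as for uniform terms, up to $O(n^{-1/9}\log n)$ in total
variation, with a constant depending on $\alg$ and $\varepsilon$
(\cref{thm:main}). For i.i.d.\ terms in $\FF_p$ or $\ZZ/p^d\ZZ$, the hypothesis
only says that the terms are not constant modulo $p$.

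The proof, in \cref{sec:mixing,sec:entropy,sec:equi}, views the successive
Pad\'e approximation problems of $\seq$ as a random walk on a space of lattices
over $\alg((1/y))$, and shows that this walk equidistributes
(\cref{thm:equi}). The main point is that the entropy of the walk, measured at
a given precision, can hardly decrease, and that it increases by the amount of
information which the current lattice retains about the latest terms. Since the
entropy is bounded, this information is small most of the time. This forces an
approximate invariance, from which we deduce that the entropy is almost
maximal.

Furthermore, in \cref{sec:uniform} we compute both distributions for uniform
terms in a chain ring, such as $\FF_q[x]/\genby{x^d}$ or $\ZZ/p^d\ZZ$.

Finally, \cref{sec:applications} gives applications. The linear complexity of
a sequence of independent tosses of a coin has the same asymptotic
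distribution for every fixed bias in $(0,1)$. For i.i.d.\ integer terms that
are nonconstant modulo $p$, and for any finite abelian $p$-group $\mathcal{G}$,
\[
  \PP\big(\coker(H_n)\otimes\ZZ_p\cong\mathcal{G}\big)\;\longrightarrow\;
  \Big(1-\frac1p\Big)\Big(1-\frac1{p^2}\Big)^{\sigma}
  \frac{\exp(\mathcal{G})}{|\mathcal{G}|^2},
\]
where $\exp(\mathcal{G})$ is the exponent of $\mathcal{G}$ and $\sigma$ is the
number of distinct orders of its nontrivial cyclic factors.

To our knowledge, the strongest earlier result for nonuniform terms is due to
Elkies \cite{Elkies}. He proved that for i.i.d.\ terms of law $\mu$ on $\FF_q$,
the matrix $H_n$ is singular with probability tending to $1/q$, provided
$\sum_\chi|\hat\mu(\chi)|<\sqrt q$. For $q=2$ this requires
$0.29<\mu(0)<0.71$. It fails for uniform terms in $\{0,1\}$ or $\{\pm1\}$
modulo every odd prime. For matrices with $n^2$ independent entries, Wood
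\cite{Wood} proved that the Cohen--Lenstra law of
\cite{FriedmanWashington} is universal; see \cite{Lvov} for finite local rings.
Her method of moments does not apply as it stands to $H_n$, which has only
$2n-1$ random entries. Over $\FF_2$ with $\mu(0)>1/\sqrt2$, the zero matrix
alone makes the expected size of the cokernel tend to infinity.

Over the real numbers, the analogue of \cref{thm:equi} concerns expanding
translates of self-similar measures. It was proved on average by Simmons and
Weiss \cite{SimmonsWeiss}, for certain measures of large dimension by Khalil and
Luethi \cite{KhalilLuethi}, and in general, with an exponential rate, by
B\'enard, He and Zhang \cite{BHZ}. Like \cite{BHZ}, and \cite{BFLM} before it,
we first reach almost full dimension and then conclude by an $L^2$ estimate.
Our \cref{lem:step,lem:transverse} are entropy counterparts of the subcritical
slicing estimates of \cite{BenardHe}. However, the dimension is increased in
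\cite{BenardHe,BHZ} by means of Bourgain's projection theorem, whose direct
analogue over $\FF_q((t))$ fails because of subfields such as $\FF_q((t^2))$.
We use no sum-product or projection theorem. We rely instead on a finite form
of the principle that vanishing Furstenberg entropy means invariance
\cite{Furstenberg,Ledrappier}.

We do not expect the exponent $1/9$ to be optimal. We also leave open the case
of vector sequences, and that of laws on a nonprime field which are supported
on a coset of a proper additive subgroup.

\section{Random Sequences and Lattices}
\label{sec:prelim}

In this section, we state the main theorem, translate it into a statement on
lattices, and introduce the entropy used in its proof. Logarithms are in base
$2$.

\subsection{Random sequences over a finite ring}
\label{sec:prelim:sequences}

Let $\alg$ be a nonzero finite commutative ring and $\ell=\log|\alg|$. For
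$\seq=(S_0,S_1,\ldots)\in\alg^{\mathbb{N}}$, write
$\seq_e=(S_0,\ldots,S_{e-1})$. As in \cite{HNS}, a polynomial
$Q_0+\cdots+Q_\gamma y^\gamma$ \emph{cancels} $\seq_e$ if
\[
  Q_0S_k+\cdots+Q_\gamma S_{k+\gamma}=0\quad\text{for } 0\le k<e-\gamma .
\]
The \emph{order} $\delta(\seq_e)\le e$ is the least degree of a monic
polynomial which cancels $\seq_e$. The \emph{profile} of $\seq_e$ is the family
of integers $e-2\delta(\seq_e \bmod\mathfrak{a})$, indexed by the proper ideals
$\mathfrak{a}$ of $\alg$. The cokernel of $H_n=(S_{i+j})_{0\le i,j<n}$ is
considered up to isomorphism of $\alg$-modules.

\begin{definition}
  Let $0<\varepsilon\le1/2$. A random element $S\in\alg$ is
  \emph{$\varepsilon$-balanced} if $\PP(S\in Y)\le1-\varepsilon$ for every
  coset $Y$ of a proper additive subgroup of $\alg$. A random sequence is
  $\varepsilon$-balanced if its terms are independent and
  $\varepsilon$-balanced; they need not have the same law. It is
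  \emph{uniform} if its terms are independent and uniform in $\alg$.
\end{definition}

\begin{theorem}
  \label{thm:main}
  Let $\seq$ be an $\varepsilon$-balanced sequence and $\seq^*$ a uniform
  sequence over $\alg$. For $n\ge2$, the laws of $\coker H_n(\seq)$ and
  $\coker H_n(\seq^*)$ are at total variation distance at most
  $Cn^{-1/9}\log n$, where $C$ depends only on $\alg$ and $\varepsilon$. The
  same holds for the profiles of $\seq_n$ and $\seq^*_n$.
\end{theorem}

\begin{example}
  Take $\alg=\FF_2[x]/\genby{x^d}$ with $d\ge2$. If all coefficients of all
  terms are independent bits with a common bias in $(0,1)$, then $\seq$ is
  balanced. If instead the terms are uniform in the subring $\FF_2$, then the
  Smith form of $H_n$ never has an entry $x$, and by \cref{thm:uniform} the
  conclusion fails. Thus it is not enough for the terms to be nonconstant
  modulo $x$.
\end{example}

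From now on, $\seq$ is $\varepsilon$-balanced. The letters $C$ and $c$ denote
positive constants which may change from line to line. They depend only on
$\alg$, $\varepsilon$, and the parameters $h$ and $\Lambda_0$ of
\cref{thm:equi}. We set
\[
  t=1/y,\qquad R=\alg[y],\qquad \OO=\alg[[t]],\qquad F=\alg((t))=R\oplus t\OO .
\]

\begin{lemma}
  \label{lem:balanced}
  (a) If $S$ is $\varepsilon$-balanced, then $|\EE\chi(S)|\le2^{-c}$ for every
  nontrivial additive character $\chi$. The Kullback--Leibler divergence of a
  sum of $N$ independent copies of $S$ from the uniform law is at most
  $C2^{-cN}$.

  (b) If the coefficients of $t,\ldots,t^{k-1}$ in $\beta\in\OO$ are
  independent and $\varepsilon$-balanced, then
  $\EE\,|\OO/\genby{t^k,\beta}|^c\le C$.
\end{lemma}
\begin{proof}
  (a) The equality $|\EE\chi(S)|=1$ would confine $S$ to a coset of
  $\ker\chi$, and the set of $\varepsilon$-balanced laws is compact. The
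  divergence is at most twice the chi-square divergence, which is
  $\sum_{\chi\ne1}|\EE\chi(S)|^{2N}$.

  (b) Let $\rho$ be the least integer such that $\beta \bmod t^{\rho+1}$ is
  nonzero modulo each maximal ideal of $\alg$, or $\rho=k$ if there is none
  below $k$. Then $\PP(\rho>i)\le C(1-\varepsilon)^i$. Let $\nil$ be the
  nilradical of $\alg$, with $\nil^d=0$. Suppose $\rho<k$. Over each local
  factor of $\alg$, we have $\beta=t^j\omega+\eta$ with $j\le\rho$, $\omega$ a
  unit and $\eta^d=0$. Hence $(t^j\omega)^d=(\beta-\eta)^d$ is a multiple of
  $\beta$. So in all cases $|\OO/\genby{t^k,\beta}|\le2^{\ell d\rho}$, and the
  claim follows for $c$ small enough.
\end{proof}

\subsection{Lattice interpretation}
\label{sec:prelim:lattices}

Let $G=\mathrm{SL}_2(F)$, a locally compact group. It contains the discrete
subgroup $\Gamma=\mathrm{SL}_2(R)$ and the compact open subgroup
$K=\mathrm{SL}_2(\OO)$. For $j\ge1$, let $K_j$ be the normal subgroup of $K$ of
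matrices congruent to the identity modulo $t^j$. The space of \emph{lattices}
is $X=\{gR^2\mid g\in G\}\cong G/\Gamma$. For $\beta\in F$ and \emph{even} $r$,
put
\[
  u_\beta=\begin{bmatrix}1&\beta\\0&1\end{bmatrix},\quad
  v_\beta=\begin{bmatrix}1&0\\\beta&1\end{bmatrix},\quad
  a_r=\begin{bmatrix}y^{r/2}&0\\0&t^{r/2}\end{bmatrix}.
\]
Then $a_ru_\beta a_r^{-1}=u_{y^r\beta}$ and $a_rv_\beta a_r^{-1}=v_{t^r\beta}$.
The $u_\beta$ and $v_\beta$ generate $G$, since $F$ is a finite product of
local rings.

Fix $\Lambda_0\in X$. For even $r,k\ge0$, define
\[
  \alpha_{r,k}=S_rt+S_{r+1}t^2+\cdots+S_{r+k-1}t^k,\qquad
  \Lambda_r=a_ru_{\alpha_{0,r}}\Lambda_0 .
\]
This is a random walk: $\alpha_{r,k}$ is independent of $\Lambda_r$, and
\begin{equation}
  \label{eq:walk}
  \Lambda_{r+k}=a_ku_{\alpha_{r,k}}\Lambda_r .
\end{equation}
The next lemma is the usual link between recurrences and Pad\'e approximants,
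written in the manner of Dani \cite{Dani}.

\begin{lemma}
  \label{lem:dictionary}
  Suppose $\Lambda_0=R^2$, and let $n\ge1$.

  (a) The cokernel of $H_n$ is isomorphic to $F^2/(\Lambda_{2n}+t\OO^2)$.

  (b) For $e\in\{2n-1,2n\}$, the integer $n-\delta(\seq_e)$ is the largest $i$
  such that $\Lambda_{2n}$ meets $t^i\,(t^{e+1-2n}\OO\times\OO^\times)$.

  \noindent
  In particular, $\coker H_n$ and the profiles of $\seq_{2n-1}$ and
  $\seq_{2n}$ are functions of the orbit $K_1\Lambda_{2n}$.
\end{lemma}
\begin{proof}
  Let $\alpha=\alpha_{0,2n}$. The vectors of $\Lambda_{2n}$ are
  $(y^n(P+\alpha Q),t^nQ)$ for $P,Q\in R$. When $k\ge 0$ and $k+\deg Q<2n$, the
  coefficient of $t^{k+1}$ in $\alpha Q$ is $\sum_jQ_jS_{k+j}$.

  (a) Since $t^nR+t\OO=F$, every class has a representative whose second
  coordinate is zero. Moreover $t^nQ\in t\OO$ means $\deg Q<n$. So the quotient
  is isomorphic to $F/(R+t^{n+1}\OO+\alpha R_{<n})$, which is $\coker H_n$.

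  (b) A vector lies in the given set exactly when $Q$ has degree $\gamma=n-i$,
  its leading coefficient is a unit, and $P+\alpha Q\in t^{e+1-\gamma}\OO$. For
  $\gamma\le e$, such a $P$ exists if and only if $Q$ cancels $\seq_e$.

  The last claim holds because $K_1$ preserves $t\OO^2$ and the sets in (b),
  and because the construction commutes with reduction modulo an ideal of
  $\alg$.
\end{proof}

We recall two facts for the case where $\alg$ is a field
\cite[Ch.\,II]{Serre}. First, $X$ has a finite $G$-invariant measure. Second,
every lattice $\Lambda$ is in the $K$-orbit of $a_{2N}R^2=y^NR\times t^NR$ for
a unique $N\ge0$. This $N$ is the dimension of $F^2/(\Lambda+t\OO^2)$. It is
also the largest valuation of a nonzero vector of $\Lambda$, where
$\val(w)$ is the least $t$-adic valuation of a coordinate of $w$.

For general $\alg$ and a residue field $\kk$ of $\alg$, let $N_\kk(\Lambda)$ be
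this integer for the reduction of $\Lambda$ to $\kk$, and let
$N(\Lambda)=\max_\kk N_\kk(\Lambda)$. A bar denotes reduction modulo the
nilradical $\nil$. For a subgroup $L\subset G$ and an ideal $\mathfrak{a}$ of
$\alg$, we write $L(\mathfrak{a})$ for the group of elements of $L$ congruent
to the identity modulo $\mathfrak{a}$. The reduction maps $G\to\bar G$,
$K\to\bar K$ and $\Gamma\to\bar\Gamma$ are onto: lift the entries, then divide
a row by the determinant.

\begin{lemma}
  \label{lem:space}
  (a) One has $G(\nil)=K_1(\nil)\Gamma(\nil)$.

  (b) The sublevel sets of $N$ are compact, and $X$ has a $G$-invariant
  probability measure $m$.

  (c) For all $\Lambda\in X$, one has $\log(1/m(K\Lambda))\le C(1+N(\Lambda))$.
\end{lemma}
\begin{proof}
  (a) Let $g\in G(\nil^i)$ with $i\ge1$. Write $g=1+w_1+w_2$, with $w_1$ over
  $t\OO$ and $w_2$ over $R$. Both have trace zero modulo $\nil^{i+1}$. Dividing
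  a row of $1+w_1$ and of $1+w_2$ by the respective determinants gives
  $g_1\in K_1(\nil)$ and $g_2\in\Gamma(\nil)$ with
  $g_1^{-1}gg_2^{-1}\in G(\nil^{i+1})$. We conclude by descending induction on
  $i$.

  (b) By (a), the preimage in $X$ of the $\bar K$-orbit of $\bar g\bar R^2$ is
  $KgK_1(\nil)R^2$, which is compact. Hence $X\to\bar X$ is proper and the
  sublevel sets of $N$ are compact. The group $G$ is generated by compact
  subgroups, so it is unimodular and $X$ has an invariant Radon measure. Its
  image on $\bar X$ is an invariant Radon measure. This image is finite, since
  $\alg/\nil$ is a product of fields.

  (c) The measure of $K\Lambda$ is inversely proportional to the order of the
  stabilizer of $\Lambda$ in $K$. As $[K:K_j]\le2^{3\ell j}$, it suffices to
  show that this stabilizer meets $K_j$ trivially for $j=2N(\Lambda)+1$. We may
  assume that $\alg$ is local. Suppose that $1+w\in K_j$ fixes $\Lambda=gR^2$,
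  with $w\ne0$. Then $w$ has entries in $t^j\OO$, and $g^{-1}wg$ has entries in
  $R$. Multiply $w$ by an element of $\alg$ so that it remains nonzero and is
  killed by $\nil$. Applying a suitable linear form on the socle of $\alg$ to
  its coefficients gives a nonzero matrix with the same two properties over the
  residue field. There we may take $g=a_{2N}$, with $N=N(\Lambda)$. The entries
  of that matrix then lie in $t^{2N}\bar R\cap t^j\bar\OO=0$, a contradiction.
\end{proof}

\begin{theorem}
  \label{thm:equi}
  Let $\seq$ be $\varepsilon$-balanced, $\Lambda_0\in X$ and $h\ge1$. For every
  $K_h$-invariant function $\varphi:X\to[-1,1]$ and every even $r\ge2$,
  \[
    \Big|\EE\,\varphi(\Lambda_r)-\int\varphi\,dm\Big|\le Cr^{-1/9}\log r ,
  \]
  where $C$ depends only on $\alg$, $\varepsilon$, $h$ and $\Lambda_0$.
\end{theorem}

By \cref{lem:dictionary}, \cref{thm:main} follows by applying this to both
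$\seq$ and $\seq^*$, with $\Lambda_0=R^2$ and $h=1$.

\subsection{Relative entropy and boxes}
\label{sec:prelim:entropy}

We write $\Ent$, $\MI$ and $\mathrm{KL}$ for entropy, mutual information and
Kullback--Leibler divergence; see \cite{CoverThomas} for their basic
properties. Let $\nu$ be a finitely supported probability measure on $X$, and
$L$ a compact open subgroup of $G$. Denote by $L\nu$ the average of $g\nu$ over
$g\in L$. It has density $\nu(\omega)/m(\omega)$ on each $L$-orbit $\omega$. We
define
\[
  \DD_\nu(L)=\KL{L\nu}{m}=\sum_{\omega\in L\backslash X}
  \nu(\omega)\log\frac{\nu(\omega)}{m(\omega)}\ \ge0 .
\]
This is the entropy that $\nu$ lacks at the precision given by $L$.

\begin{lemma}
  \label{lem:entropy}
  The following hold for compact open subgroups of $G$.
  \begin{itemize}
    \item[E1.] If $L'\subset L$, then $\DD_\nu(L')-\DD_\nu(L)=\KL{L'\nu}{L\nu}$,
      and this number lies between $0$ and $\log[L:L']$.
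    \item[E2.] If $L_0\subset L_1\cap L_2$ and $L_1L_2$ is a group, then
      \[\DD_\nu(L_1)-\DD_\nu(L_1L_2)\le\DD_\nu(L_0)-\DD_\nu(L_2).\]
    \item[E3.] For $g\in G$, one has $\DD_{g\nu}(L)=\DD_\nu(g^{-1}Lg)$.
    \item[E4.] Let $\Lambda$ have law $\nu$, let $g\in G$ be independent of
      $\Lambda$ with finitely many values, and let $\nu'$ be the law of
      $g\Lambda$. Then
      $\DD_{\nu'}(L)=\EE\,\DD_{g\nu}(L)-\MI(g;Lg\Lambda)$.
  \end{itemize}
\end{lemma}
\begin{proof}
  The identity in E1 holds because the density of $L\nu$ is constant on
  $L$-orbits, to which $L'\nu$ and $L\nu$ give the same mass. The upper bound
  holds because $L'\nu\le[L:L']\,L\nu$. Averaging over $L_1$ sends $L_0\nu$ to
  $L_1\nu$ and $L_2\nu$ to $(L_1L_2)\nu$. It cannot increase the divergence,
  which gives E2. Property E3 follows from the invariance of $m$. For E4,
  expand $\MI(g;Lg\Lambda)=\EE\,\KL{L(g\nu)}{L\nu'}$.
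\end{proof}

We use the following subgroups of $K$, which we call \emph{boxes}. For
$j_1,j_3\ge0$ and $1\le j_2\le j_1+j_3$, let
\[
  B(j_1,j_2,j_3)=K\cap
  \begin{bmatrix}1+t^{j_2}\OO&t^{j_1}\OO\\t^{j_3}\OO&1+t^{j_2}\OO\end{bmatrix}.
\]
Its elements factor uniquely as $v_{\beta'}\,\mathrm{diag}(z,z^{-1})\,u_\beta$
with $\beta'\in t^{j_3}\OO$, $z\in1+t^{j_2}\OO$ and $\beta\in t^{j_1}\OO$, and
its Haar measure is the product measure. So increasing one parameter by $1$
gives a subgroup of index $|\alg|$. We have $K_j=B(j,j,j)$ and, for even
$k\le j$,
\begin{equation}
  \label{eq:conj}
  a_k^{-1}K_ja_k=B(j+k,j,j-k).
\end{equation}
For all even $k\ge0$, the group $a_k^{-1}K_ja_k$ contains $K_{j+k}$.

\section{Recurrence and mixing}
\label{sec:mixing}

We first show that the walk does not escape to infinity, by the method of Eskin
and Margulis \cite{EskinMargulis}. Fix $\theta>0$ with
$2^\theta(1-\varepsilon)<1$, and let
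$W(\Lambda)=\sum_\kk2^{\theta N_\kk(\Lambda)}$.

\begin{lemma}
  \label{lem:drift}
  For even $r\ge0$, one has $\EE\,W(\Lambda_r)\le C2^{-cr}W(\Lambda_0)+C$,
  with constants that do not depend on $\Lambda_0$.
\end{lemma}
\begin{proof}
  We work over one residue field. Let $k$ be even, $\alpha=\alpha_{r,k}$, and
  let $w=(w_1,w_2)$ have valuation $0$. Put $Z=\min(k,\val(w_1+\alpha w_2))$.
  Then $\val(a_ku_\alpha w)\le Z-k/2$. The event $Z>i$ forces $w_2$ to be a
  unit and prescribes $i$ coefficients of $\alpha$, so its probability is at
  most $(1-\varepsilon)^i$. By scaling, every $w\ne0$ satisfies
  \[
    \EE\,2^{\theta\val(a_ku_\alpha w)}\le C2^{-\theta k/2}\,2^{\theta\val(w)} .
  \]
  A lattice $\Lambda$ has a vector $w$ of valuation $N(\Lambda)$ such that all
  vectors outside $Rw$ have valuation at most $0$. Hence $N(a_ku_\alpha\Lambda)$
  is at most the larger of $\val(a_ku_\alpha w)$ and $k/2$. For a large enough
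  fixed $k$, this gives
  $\EE\,2^{\theta N(a_ku_\alpha\Lambda)}\le\frac12\,2^{\theta N(\Lambda)}+C$.
  We iterate this using \cref{eq:walk}. The fewer than $k$ remaining terms
  change $N$ by at most $k/2$.
\end{proof}

In the next two lemmas, $\varphi:X\to[-1,1]$ is $K_h$-invariant and
$\int\varphi\,dm=0$.

\begin{lemma}
  \label{lem:mixing}
  For every $K_h$-invariant $\varphi':X\to[-1,1]$ and even $r\ge0$, one has
  $|\int\varphi(a_r\Lambda)\varphi'(\Lambda)\,dm|\le C2^{-cr}$.
\end{lemma}
\begin{proof}
  For a $K_h$-invariant function $f$, define
  \[
    T_rf(\Lambda)=\int_{K_h}f(a_rg\Lambda)\,dg
    =\int_{t^h\OO}f(a_ru_\beta\Lambda)\,d\beta ,
  \]
  with Haar probability measures. The two integrals agree because $a_r$
  conjugates the lower triangular elements of $K_h$ into $K_h$. The first one
  shows that $T_r$ is a Markov operator on the countable set $K_h\backslash X$
  which preserves $m$. The second one shows that $T_rT_{r'}=T_{r+r'}$.

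  Let $r>0$, and let $Y$ be a nonempty set of states which the chain $T_r$
  cannot leave. Then $a_rY\subset Y$, so the indicator of $Y$ is fixed by $a_r$
  in $L^2(m)$. The elements $a_r^{-i}u_\beta a_r^i$ and $a_r^iv_\beta a_r^{-i}$
  tend to the identity as $i\to\infty$. By Mautner's argument, the indicator is
  therefore fixed by all $u_\beta$ and $v_\beta$, hence by $G$, and $Y=X$. Thus
  all powers of $T_r$ are irreducible, so $T_r$ is also aperiodic.

  Now condition on the coefficients of $\beta$ up to $t^{2h}$, and apply
  \cref{lem:drift} to the following ones, which are uniform. Those beyond $t^r$
  only act through $K$. For some fixed $r_0$ this gives $T_{r_0}W\le W/2+C$.
  The sublevel sets of $W$ contain finitely many states, by \cref{lem:space}.
  An irreducible aperiodic chain with such a drift function is geometrically
  ergodic \cite[Thm.\,15.0.1]{MeynTweedie}: one has $\int W\,dm<\infty$, and
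  $|T_{r_0}^if-\int f\,dm|\le C2^{-ci}W$ whenever $|f|\le1$. Hence
  $\int|T_r\varphi|\,dm\le C2^{-cr}$. The integral in the statement equals
  $\int\varphi'\,T_r\varphi\,dm$.
\end{proof}

We deduce that $k$ balanced terms average $\varphi$ well, except from an
exponentially small set of starting lattices.

\begin{lemma}
  \label{lem:L2}
  For even $r,k\ge0$, let
  $\psi(\Lambda)=\EE\,\varphi(a_ku_{\alpha_{r,k}}\Lambda)$. Then $\psi$ is
  $K_{h+k}$-invariant and $\int\psi^2\,dm\le C2^{-ck}$.
\end{lemma}
\begin{proof}
  The invariance holds because $u_{\alpha_{r,k}}$ normalizes $K_{h+k}$ and
  $a_kK_{h+k}a_k^{-1}\subset K_h$.

  The finite group $R_{<k}\cong\alg^k$ acts on $L^2(m)$ by
  $f\mapsto f\circ u_\beta$. Let $\varphi=\sum_\chi\varphi_\chi$ be the
  orthogonal decomposition according to its characters. Put
  $\alpha=\alpha_{r,k}$. Since $a_ku_\alpha=u_{y^k\alpha}a_k$, we have
  \begin{equation}
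    \label{eq:fourier}
    \|\psi\|^2=\sum_\chi|\EE\chi(y^k\alpha)|^2\,\|\varphi_\chi\|^2 .
  \end{equation}

  Suppose that $\beta\in R$ has degree $i$ and leading coefficient $\pm1$. Then
  $1/\beta\in\OO$, and
  \[
    u_\beta=v_{1/\beta}\smat{0}{\beta}{-1/\beta}{0}v_{1/\beta}\in Ka_{2i}K .
  \]
  As $K$ normalizes $K_h$, \cref{lem:mixing} gives
  $|\langle\varphi\circ u_\beta,\varphi\rangle|\le C2^{-ci}$.

  Now let $\beta,\beta'$ be independent and uniform among the elements of
  $R_{<k}$ with coefficients in $\{0,1\}$. Their difference is zero with
  probability $2^{-k}$. It has degree $i$ with probability $2^{i-k}$, and then
  its leading coefficient is $\pm1$. Therefore, for some $c_1>0$ and every
  $\chi$,
  \[
    \|\varphi_\chi\|^2\le\big\|\EE\,\overline{\chi(\beta)}\,\varphi\circ u_\beta\big\|^2
    \le\EE\,|\langle\varphi\circ u_{\beta-\beta'},\varphi\rangle|\le C2^{-c_1k}.
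  \]
  For a small enough fixed $\eta>0$, at most $2^{c_1k/2}$ characters of
  $\alg^k$ have fewer than $\eta k$ nontrivial components. They contribute at
  most $C2^{-c_1k/2}$ to \cref{eq:fourier}. By \cref{lem:balanced}(a), the
  others contribute at most $2^{-2c\eta k}\|\varphi\|^2$.
\end{proof}

\section{Entropy along the walk}
\label{sec:entropy}

To apply \cref{lem:L2}, we must show that $\Lambda_r$ is unlikely to lie in a
given set of exponentially small measure. Let $\nu_r$ be the law of
$\Lambda_r$. For even $r,k\ge0$ and $j\ge1$, define
\[
  \Delta(r,j)=\DD_{\nu_r}(K_j),\qquad
  \iota(r,k,j)=\MI(\alpha_{r,k};K_j\Lambda_{r+k}).
\]
Both are nonnegative and nondecreasing in $j$. By
\cref{lem:space,lem:drift},
\begin{equation}
  \label{eq:top}
  \DD_{\nu_r}(K)\le\EE\log(1/m(K\Lambda_r))\le C .
\end{equation}
Together with E1, this gives
\begin{equation}
  \label{eq:lipschitz}
  \Delta(r,j)\le Cj,\qquad \Delta(r,j+1)\le\Delta(r,j)+3\ell .
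\end{equation}
Since $a_k^{-1}K_ja_k\supset K_{j+k}$, properties E3 and E4 also give
\begin{equation}
  \label{eq:trivial}
  \Delta(r+k,j)\le\Delta(r,j+k).
\end{equation}
So the trivial bound allows $\Delta(r,j)$ to grow linearly with $r$. The goal
of this section is to do better.

\subsection{Expanded and contracted directions}
\label{sec:entropy:step}

Fix even integers $r\ge0$ and $k\ge2$, and write $\nu=\nu_r$ and
$\alpha=\alpha_{r,k}$. Since $u_\alpha$ normalizes $K_j$, we have
$\DD_{u_\alpha\nu}(K_j)=\Delta(r,j)$. Define
\begin{align*}
  \Delta^+_\alpha(j)&=\DD_{u_\alpha\nu}(B(j+k,j,j))-\Delta(r,j) && (j\ge k),\\
  \Delta^-_\alpha(j)&=\Delta(r,j+k)-\DD_{u_\alpha\nu}(B(j+k,j+k,j)) && (j\ge0).
\end{align*}
By E1, both lie in $[0,\ell k]$. They measure the entropy that is missing
between precisions $j$ and $j+k$, in the directions which $a_ku_\alpha$ expands
and contracts, respectively.

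\begin{lemma}
  \label{lem:step}
  For $j\ge k$, one has
  \[
    \Delta(r+k,j)+\iota(r,k,j)\le
    \Delta(r,j)+\EE\Delta^+_\alpha(j)-\EE\Delta^-_\alpha(j-k).
  \]
\end{lemma}
\begin{proof}
  By E3, E4 and \cref{eq:conj}, the left-hand side equals
  $\EE\,\DD_{u_\alpha\nu}(L_1)$ with $L_1=B(j+k,j,j-k)$. Take $L_2=K_j$ and
  $L_0=B(j+k,j,j)$, so that $L_1L_2=B(j,j,j-k)$. By E2,
  \[
    \DD_{u_\alpha\nu}(L_1)\le\DD_{u_\alpha\nu}(L_1L_2)+\Delta^+_\alpha(j),
  \]
  and the first term on the right is $\Delta(r,j)-\Delta^-_\alpha(j-k)$.
\end{proof}

The two directions can be compared, because the direction contracted by one
value of $\alpha$ is expanded by most other values.

\begin{lemma}
  \label{lem:transverse}
  For $j\ge k$, one has $\EE\Delta^+_\alpha(j)\le\EE\Delta^-_\alpha(j)+C$.
\end{lemma}
\begin{proof}
  Let $\alpha'$ be an independent copy of $\alpha$, and put
  \[
    L=u_\alpha^{-1}B(j+k,j,j)u_\alpha,\quad
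    L'=u_{\alpha'}^{-1}B(j+k,j+k,j)u_{\alpha'} .
  \]
  Both groups lie between $K_{j+k}$ and $K_j$. As $k\le j$, the quotient
  $K_j/K_{j+k}$ is abelian, so $LL'$ is a group. By E3, E1 and E2,
  \begin{align*}
    \Delta^+_\alpha(j)
    &\le\DD_\nu(L)-\DD_\nu(LL')+\log[K_j:LL']\\
    &\le\DD_\nu(K_{j+k})-\DD_\nu(L')+\log[K_j:LL']\\
    &=\Delta^-_{\alpha'}(j)+\log[K_j:LL'] .
  \end{align*}
  It remains to bound the index. Send $g\in K_j$ to the upper right entry of
  $u_\alpha gu_\alpha^{-1}$. This defines a homomorphism onto
  $t^j\OO/t^{j+k}\OO$, with kernel $L$. Let $\beta=\alpha-\alpha'$. For
  $z\in t^j\OO$, the element $u_{\alpha'}^{-1}v_zu_{\alpha'}$ of $L'$ is sent
  to $-\beta^2z$, because
  \[
    u_\beta v_zu_\beta^{-1}=
    \begin{bmatrix}1+\beta z&-\beta^2z\\z&1-\beta z\end{bmatrix}.
  \]
  Hence $[K_j:LL']\le|\OO/\genby{t^k,\beta^2}|\le|\OO/\genby{t^k,\beta}|^2$.
  Apply \cref{lem:balanced}(b) conditionally on $\alpha'$. By Jensen's
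  inequality, $\EE\log[K_j:LL']\le C$.
\end{proof}

\subsection{Averaging over the precision}
\label{sec:entropy:average}

The terms $\Delta^+$ and $\Delta^-$ in \cref{lem:step} concern adjacent ranges
of precision. They cancel once we sum over $j$.

\begin{lemma}
  \label{lem:average}
  Let $k\ge2$ be even, $j\ge k$ and $M\ge1$. Define
  $\Phi(r)=\frac1M\sum_{i=0}^{M-1}\Delta(r,j+ik)$. Then for all even $r\ge0$,
  \[
    \Phi(r+k)+\iota(r,k,j)\le\Phi(r)+\ell k/M+C .
  \]
\end{lemma}
\begin{proof}
  Put $d_i=\EE\Delta^-_\alpha(j+ik)$ for $i\ge-1$. By
  \cref{lem:step,lem:transverse} and the monotonicity of $\iota$,
  \[
    \Delta(r+k,j+ik)+\iota(r,k,j)\le\Delta(r,j+ik)+d_i-d_{i-1}+C .
  \]
  Average over $0\le i<M$ and use $d_{M-1}-d_{-1}\le\ell k$.
\end{proof}

We use this inequality twice. With small $k$, it shows that entropy persists.
With large $k$, it shows that $\iota$ is small on average.

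\begin{lemma}
  \label{lem:persist}
  For $j\ge1$ and even $r,T\ge0$, one has
  \[\Delta(r+T,j)\le\Delta(r,j)+CT^{2/3}.\]
\end{lemma}
\begin{proof}
  Assume $T>0$. Let $k=2\lceil T^{1/3}\rceil$ and $i=\lfloor T/k\rfloor$. Define
  $\Phi$ as above with $M=k$ and with $j+k$ in place of $j$. By
  \cref{eq:trivial} and \cref{lem:average},
  \[
    \Delta(r+T,j)\le\Delta(r+ik,j+k)\le\Phi(r+ik)\le\Phi(r)+CT/k .
  \]
  Finally, $\Phi(r)\le\Delta(r,j+k^2)\le\Delta(r,j)+3\ell k^2$ by
  \cref{eq:lipschitz}.
\end{proof}

\begin{lemma}
  \label{lem:forget}
  Let $J\ge2$ and $r_0\ge0$ be even, let $1\le M\le J$, and put $r_i=r_0+iJ$.
  Then
  \[
    \frac1{M^2}\sum_{0\le i<M^2}\iota(r_i,2J,4J)\le\frac{CJ}{M}.
  \]
\end{lemma}
\begin{proof}
  \cref{lem:average} with $k=2J$ and $j=4J$ gives
  \[\iota(r_i,2J,4J)\le\Phi(r_i)-\Phi(r_{i+2})+CJ/M.\]
  The differences add up to at most $\Phi(r_0)+\Phi(r_1)$, which is at most
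  $CMJ$ by \cref{eq:lipschitz}.
\end{proof}

\section{Equidistribution via invariance}
\label{sec:equi}

We now prove that the walk has almost full entropy, and deduce \cref{thm:equi}.

\begin{theorem}
  \label{thm:full}
  For even $J\ge2$ and even $r\ge J^{9/7}$, one has
  $\Delta(r,J)\le CJ^{6/7}\log J$.
\end{theorem}

The proof rests on two lemmas. Let $U=\{u_\beta\mid\beta\in\OO\}$ and
$V=\{v_\beta\mid\beta\in\OO\}$, so that $UK_j=B(0,j,j)$ and $VK_j=B(j,j,0)$.
The first lemma says that when $\iota$ is small, $\nu_r$ is almost invariant
under $U$. It uses an inequality of Kaimanovich and Vershik
\cite{KaimanovichVershik}, which we reprove in our setting.

\begin{lemma}
  \label{lem:invariance}
  For even $J\ge2$ and even $r\ge0$,
  \[
    \DD_{\nu_r}(K_{2J})-\DD_{\nu_r}(UK_{2J})\le C\big(1+\iota(r,2J,4J)\big)\log J .
  \]
\end{lemma}
\begin{proof}
  Let $\beta_1,\beta_2,\ldots$ be copies of $\alpha_{r,2J}$, independent of each
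  other and of $\Lambda_r$. Put $\sigma_i=\beta_1+\cdots+\beta_i$, let
  $\lambda_i$ be the law of $u_{\sigma_i}\Lambda_r$, and let
  $f_i=\DD_{\lambda_i}(K_{2J})$. The abelian group $U$ normalizes $K_{2J}$, so
  it acts on the $K_{2J}$-orbits. By E3 and E4,
  \begin{align*}
    f_{i-1}-f_i&=\MI(\beta_i;K_{2J}u_{\sigma_i}\Lambda_r)\\
    &\le\MI(\beta_i;K_{2J}u_{\beta_i}\Lambda_r)\le\iota(r,2J,4J).
  \end{align*}
  The first inequality holds because one orbit is obtained from the other by
  applying the independent element $u_{\sigma_{i-1}}$. The second holds because
  $a_{2J}^{-1}K_{4J}a_{2J}\subset K_{2J}$, by \cref{eq:conj}. Hence
  $f_0\le f_N+N\iota(r,2J,4J)$ for all $N$.

  Let $L=B(1,2J,2J)$. It contains $u_{\sigma_N}$, so $L\lambda_N=L\nu_r$. The
  measure $K_{2J}\lambda_N$ is the average of $u_\sigma K_{2J}\nu_r$ when
  $\sigma$ has the law of $\sigma_N$. The measure $L\nu_r$ is the same average
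  when $\sigma$ is uniform in $\alg t+\cdots+\alg t^{2J}$. The coefficients of
  $\sigma_N$ are independent, so E1 and \cref{lem:balanced}(a) give
  \[
    f_N-\DD_{\nu_r}(L)=\KL{K_{2J}\lambda_N}{L\nu_r}\le CJ2^{-cN}.
  \]
  Take $N$ of order $\log J$ so that this is bounded. To conclude, note that
  $\DD_{\nu_r}(L)\le\DD_{\nu_r}(UK_{2J})+\ell$.
\end{proof}

The second lemma says that almost invariance under $U$ and $V$ implies almost
invariance under $K$. It is in the spirit of the high entropy method of
\cite{EinsiedlerKatok}.

\begin{lemma}
  \label{lem:generate}
  Let $\nu$ be a finitely supported probability measure on $X$ and $J\ge1$. For
  a group $L$ between $K_J$ and $K$, put $\partial(L)=\DD_\nu(K_J)-\DD_\nu(L)$.
  Then
  \[\partial(K)\le C\big(1+\partial(UK_J)+\partial(VK_J)\big).\]
\end{lemma}
\begin{proof}
  By E1, $\partial(L)$ is the average of the same quantity for the conditional
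  measures of $\nu$ on $K$-orbits. So we may assume that $\nu$ is supported on
  one orbit $K\Lambda$. Let $f$ be the density of $K_J\nu$ with respect to
  $K\nu$. Then $g\mapsto f(g\Lambda)$ is the density of a law $\lambda$ on the
  finite group $K/K_J=\mathrm{SL}_2(\OO/t^J)$. For $g$ of law $\lambda$, E1
  gives
  \[
    \partial(L)=\log[L:K_J]-\Ent(g\mid Lg).
  \]
  Write $\partial_U=\partial(UK_J)$ and $\partial_V=\partial(VK_J)$.

  Draw $g_0$ from $\lambda$. Then draw $g_1$ from $\lambda$ conditioned on
  $Ug_0$, draw $g_2$ from $\lambda$ conditioned on $Vg_1$, and draw $g_3$ from
  $\lambda$ conditioned on $Ug_2$. Each $g_i$ has law $\lambda$. Write
  $g_1=u_{z_1}g_0$, $g_2=v_{z_2}g_1$ and $g_3=u_{z_3}g_2$, with
  $z_i\in\OO/t^J$. By the chain rule,
  \[
    \Ent(z_1,z_2,z_3\mid g_0)=3\ell J-2\partial_U-\partial_V .
  \]
  The matrix
  \[
    g_3g_0^{-1}=\begin{bmatrix}1+z_2z_3&*\\z_2&1+z_1z_2\end{bmatrix}
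  \]
  determines $z_2$, and it determines $z_1$ and $z_3$ modulo the annihilator of
  $z_2$. This annihilator has $|\OO/\genby{t^J,z_2}|$ elements. Therefore
  \[
    \Ent(g_3)\ge3\ell J-2\partial_U-\partial_V-2\,\EE\log|\OO/\genby{t^J,z_2}| .
  \]
  Since $\Ent(z_2)\ge\Ent(z_2\mid g_1)=\ell J-\partial_V$, the divergence of
  $z_2$ from a uniform element $z$ of $\OO/t^J$ is at most $\partial_V$. The
  variational inequality for the divergence and \cref{lem:balanced}(b) give
  \[
    c\,\EE\log|\OO/\genby{t^J,z_2}|\le\partial_V+\log\EE\,|\OO/\genby{t^J,z}|^c
    \le\partial_V+C .
  \]
  The claim follows, as $\partial(K)\le3\ell J-\Ent(g_3)$.
\end{proof}

\begin{proof}[Proof of \cref{thm:full}]
  We first bound $\Delta(r,J)$ for an arbitrary even $r\ge0$. Use the notation
  of \cref{sec:entropy:step} with $k=J$, and let $\Theta$ be the left-hand side
  in \cref{lem:invariance}. By E3, $\Theta$ is unchanged when $\nu_r$ is
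  replaced by $u_\alpha\nu_r$. We apply E2 twice to $u_\alpha\nu_r$, with
  $L_0=K_{2J}$. The choice $L_1=K_J$, $L_2=UK_{2J}$ gives
  \begin{equation}
    \label{eq:U}
    \DD_{u_\alpha\nu_r}(K_J)-\DD_{u_\alpha\nu_r}(UK_J)\le\Theta .
  \end{equation}
  The choice $L_1=B(2J,J,J)$, $L_2=B(J,2J,2J)$ has $L_1L_2=K_J$ and
  $L_2\subset UK_{2J}$, so it gives $\Delta^+_\alpha(J)\le\Theta$. Then
  \cref{lem:step} with $j=J$ yields
  \begin{equation}
    \label{eq:V}
    \EE\Delta^-_\alpha(0)\le\Theta+\Delta(r,J)-\Delta(r+J,J).
  \end{equation}
  By definition, $\Delta^-_\alpha(0)$ is the quantity $\partial(VK_J)$ for the
  measure $u_\alpha\nu_r$. Apply \cref{lem:generate} to this measure and take
  the expectation over $\alpha$. Using \cref{eq:top,eq:U,eq:V} and
  \cref{lem:invariance}, we obtain
  \begin{multline*}
    \Delta(r,J)\le C_1\big(1+\iota(r,2J,4J)\big)\log J\\
    +C_2\big(\Delta(r,J)-\Delta(r+J,J)\big),
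  \end{multline*}
  where $C_1$ and $C_2$ do not depend on $r$ or $J$.

  Now let $r\ge J^{9/7}$. Put $M=\lfloor J^{1/7}\rfloor$ and
  $r_i=r-M^2J+iJ\ge0$. Average the last inequality over the times $r_i$ with
  $0\le i<M^2$. The second term telescopes, and contributes at most $CJ/M^2$ by
  \cref{eq:lipschitz}. The first term is bounded by \cref{lem:forget}. So for
  some $i$ we have $\Delta(r_i,J)\le C(J/M)\log J$. By \cref{lem:persist},
  \[
    \Delta(r,J)\le C(J/M)\log J+C(M^2J)^{2/3}\le CJ^{6/7}\log J .\qedhere
  \]
\end{proof}

\begin{proof}[Proof of \cref{thm:equi}]
  After subtracting the mean and dividing by $2$, we may assume that
  $\int\varphi\,dm=0$. We may also assume that $r$ is large. Let $J$ be the
  largest even integer with $J^{9/7}+J\le r$, and let $k=J-2h$. Both are of
  order $r^{7/9}$.

  Let $\psi$ be the function of \cref{lem:L2} for $\alpha_{r-k,k}$, so that
  $\EE\,\varphi(\Lambda_r)=\EE\,\psi(\Lambda_{r-k})$. By that lemma and
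  Chebyshev's inequality, for some $c>0$ the set $Y=\{|\psi|>2^{-ck}\}$
  satisfies $m(Y)\le2^{-ck}$. It is a union of $K_J$-orbits. Computing the
  divergence of $\nu_{r-k}$ from $m$ on the coarser partition
  $\{Y,X\setminus Y\}$ gives
  \[
    ck\,\nu_{r-k}(Y)\le\Delta(r-k,J)+1 .
  \]
  By \cref{thm:full}, $\nu_{r-k}(Y)\le CJ^{-1/7}\log J$. Hence
  \[
    |\EE\,\varphi(\Lambda_r)|\le2^{-ck}+\nu_{r-k}(Y)\le Cr^{-1/9}\log r .\qedhere
  \]
\end{proof}

\section{Uniform sequences over chain rings}
\label{sec:uniform}

It remains to describe the universal laws. In this section, $\alg$ is a chain
ring of length $d$, with maximal ideal $\nil=\genby{\pi}$ and residue field
$\FF_q$. The sequence $\seq$ is uniform, and $\Lambda_0=R^2$.

For $d=1$ the answers are classical. For $1\le b\le n$, the matrix $H_n$ has
corank at least $b$ with probability $q^{1-2b}$ \cite{Daykin,Elkies}. For
$1\le\gamma\le e$, exactly $(q-1)q^{\min(2\gamma-1,2e-2\gamma)}$ sequences of
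length $e$ have order $\gamma$ \cite{Gustavson}. We reduce the general case to
these by conditioning on $\seq \bmod\pi$.

The fiber of $X\to\bar X$ over a lattice $\bar\Lambda$ is one orbit of
$G(\nil)$. It is compact by \cref{lem:space}, and the stabilizers are discrete.
So it has a unique $G(\nil)$-invariant probability measure $m_{\bar\Lambda}$.
Since $G(\nil)$ is normal, $g\,m_{\bar\Lambda}=m_{\bar g\bar\Lambda}$ for all
$g\in G$.

\begin{lemma}
  \label{lem:fiber}
  Let $r$ be even. Conditionally on $\seq_r \bmod\pi$, the orbit $K_1\Lambda_r$
  has the law of $K_1\Lambda$, where $\Lambda$ has law $m_{\bar\Lambda_r}$.
\end{lemma}
\begin{proof}
  Fix a lift $\alpha\in\alg t+\cdots+\alg t^r$ of $\bar\alpha_{0,r}$. By
  \cref{lem:space}(a), the compact group $K_1(\nil)$ is transitive on the fiber
  over $\bar R^2$. It is normalized by $u_\alpha$. Hence $m_{\bar\Lambda_r}$ is
  the law of $a_rgu_\alpha R^2$, for $g$ uniform in $K_1(\nil)$. Write
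  $g=g'u_\beta$, with $g'\in K_1$ lower triangular and $\beta$ uniform in
  $\pi t\OO$. Conjugation by $a_r$ sends $g'$ into $K_1$, and does the same to
  the part of $u_\beta$ beyond $t^r$. So the $K_1$-orbit of this lattice is
  that of $a_ru_{\alpha'}R^2$, where $\alpha'$ is $\alpha+\beta$ truncated
  after $t^r$. This $\alpha'$ has the conditional law of $\alpha_{0,r}$.
\end{proof}

\begin{theorem}
  \label{thm:uniform}
  Let $\seq$ be uniform over the chain ring $\alg$, and let $n,e\ge1$.

  (a) For $1\le i\le d$, let $b_i$ be the number of diagonal entries of the
  Smith form of $H_n$ which are divisible by $\pi^i$. Then $(b_i)_i$ has the
  law of $(\min(n,\xi_1,\ldots,\xi_i))_i$, where the $\xi_i$ are independent
  nonnegative integers with $\PP(\xi_i\ge b)=q^{1-2b}$ for $b\ge1$.

  (b) Let $Z_0=e$ and $Z_i=e-2\delta(\seq_e \bmod\pi^i)$ for $1\le i\le d$.
  Then $(Z_i)_i$ is a Markov chain. The states $z\le0$ are absorbing. From
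  $z>0$, the chain stays at $z$ with probability $q^{-z}$. It moves to each
  $z'\equiv z \bmod2$ with $-z\le z'<z$ with probability
  $(q-1)q^{\min(z',-z'-1)}$.
\end{theorem}
\begin{proof}
  We use induction on $d$. The laws of $b_1$ and $Z_1$ are the classical ones,
  so assume $d\ge2$.

  (a) The module $F^2/(\Lambda+t\OO^2)$ depends only on $K\Lambda$, and $K$
  maps onto $\bar K$. By \cref{lem:dictionary,lem:fiber}, the conditional law
  of $\coker H_n$ given $\seq_{2n} \bmod\pi$ thus depends only on the
  $\bar K$-orbit of $\bar\Lambda_{2n}$. This orbit is determined by $b_1$. In
  particular, the conditional law does not depend on $n$.

  If $b_1=0$, all $b_i$ vanish. If $b_1=b\ge1$, we may compute the conditional
  law with $n=b$ and $\seq_{2n}\equiv0 \bmod\pi$. Then $H_n=\pi H'$, where $H'$
  is a uniform $b\times b$ Hankel matrix over $\alg/\genby{\pi^{d-1}}$, and
  $b_{i+1}(H_n)=b_i(H')$. The induction hypothesis gives the claim.

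  (b) Let $n=\lceil e/2\rceil$. Let $L\subset K$ be the group of matrices which
  are lower triangular modulo $t$ if $e$ is even, and upper triangular modulo
  $t$ if $e$ is odd. It preserves the sets in \cref{lem:dictionary}(b), and it
  maps onto the corresponding group $\bar L$.

  The constant lower triangular matrices fix $a_{2N}\bar R^2$ for $N\ge0$. By
  the Bruhat decomposition of $\mathrm{SL}_2(\FF_q)$, the $\bar K$-orbit of this
  lattice is therefore the union of the $\bar L$-orbits of $a_{2N}\bar R^2$ and
  $a_{-2N}\bar R^2$. For the lattice $a_{2i}\bar R^2$ with $i\in\ZZ$, the
  integer in \cref{lem:dictionary}(b) is $i$. So $Z_1$ determines both the
  parity of $e$ and the $\bar L$-orbit of $\bar\Lambda_{2n}$. As in (a), the
  conditional law of the profile given $\seq_{2n} \bmod\pi$ depends only on
  $z=Z_1$, and we may compute it on any example.

  For $z>0$, take $e=z$ and $\seq_e=\pi\seq'_e$. Then
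  $Z_{i+1}(\seq)=Z_i(\seq')$, and the induction hypothesis applies. For $z<0$,
  take $e=-z$ and $\seq_e\equiv(0,\ldots,0,1) \bmod\pi$; all the orders equal
  $e$. For $z=0$, take $e=2$ and $S_0$ invertible; all the orders equal $1$. In
  the last two cases $Z_i=z$ for all $i\ge1$.
\end{proof}

\section{Applications to random matrices and sequences}
\label{sec:applications}

By \cref{thm:main}, the laws in \cref{thm:uniform} hold asymptotically for all
balanced sequences over a chain ring, and in particular for balanced sequences
of truncated polynomials over a finite field. We spell out two further cases.
Reversing the columns of $H_n$ preserves its cokernel, so the statements on
$H_n$ also hold for Toeplitz matrices with $2n-1$ independent diagonals.

\subsection{Rank and linear complexity over prime fields}

\begin{corollary}
  Let $p$ be prime, and let $S_0,S_1,\ldots$ be i.i.d.\ in $\FF_p$ and not
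  almost surely constant. For $n\ge2$ and $1\le b,\gamma\le n$,
  \begin{align*}
    \PP(\operatorname{rank}H_n\le n-b)&=p^{1-2b}+O(n^{-1/9}\log n),\\
    \PP(\delta(\seq_n)=\gamma)&=(p-1)p^{\min(2\gamma-1-n,\,n-2\gamma)}\\
    &\qquad+O(n^{-1/9}\log n).
  \end{align*}
  The implied constants depend only on $p$ and the law of $S_0$.
\end{corollary}
\begin{proof}
  The only proper additive subgroup of $\FF_p$ is zero, so the sequence is
  balanced. Apply \cref{thm:main} and the classical formulas recalled in
  \cref{sec:uniform}.
\end{proof}

The case $b=1$ removes Elkies' condition for prime fields. For $p=2$,
\cref{thm:main} also shows that no test based only on the value of
$\delta(\seq_n)$ can distinguish a coin of fixed bias in $(0,1)$ from a fair
coin with nonvanishing advantage as $n\to\infty$.

\subsection{Cokernels of integer Hankel matrices}

For a finite abelian $p$-group $\mathcal{G}$ with exponent $\exp(\mathcal{G})$,
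whose nontrivial cyclic factors have $\sigma$ distinct orders, put
\[
  w_p(\mathcal{G})=(1-p^{-1})(1-p^{-2})^{\sigma}\exp(\mathcal{G})\,|\mathcal{G}|^{-2}.
\]

\begin{corollary}
  Let $\mathcal{P}$ be a nonempty finite set of primes. Let $S_0,S_1,\ldots$ be
  i.i.d.\ integers which are not almost surely constant modulo any
  $p\in\mathcal{P}$. For each $p\in\mathcal{P}$, let $\mathcal{G}_p$ be a finite
  abelian $p$-group. Then, as $n\to\infty$,
  \[
    \PP\big(\coker(H_n)\otimes\ZZ_p\cong\mathcal{G}_p\text{ for all }p\in\mathcal{P}\big)
    \longrightarrow\prod_{p\in\mathcal{P}}w_p(\mathcal{G}_p).
  \]
\end{corollary}
\begin{proof}
  Choose $d$ such that $p^{d-1}\mathcal{G}_p=0$ for all $p\in\mathcal{P}$. Then
  $\coker(H_n)\otimes\ZZ_p\cong\mathcal{G}_p$ if and only if
  $\coker(H_n \bmod p^d)\cong\mathcal{G}_p$. Let
  $\alg=\prod_{p\in\mathcal{P}}\ZZ/p^d\ZZ$. Every proper additive subgroup of
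  $\alg$ is contained in some $p\alg$, so the sequence is balanced over $\alg$.
  By \cref{thm:main} we may assume that it is uniform. The primes are then
  independent.

  Fix $p$, and let $b_i$ be the number of cyclic factors of $\mathcal{G}_p$ of
  order at least $p^i$. By \cref{thm:uniform}(a), for $n>b_1$ the probability
  of $\mathcal{G}_p$ is a product over $i$, where we set $b_0=n$. An index with
  $b_i=b_{i-1}>0$ contributes $p^{1-2b_i}$. An index with $0<b_i<b_{i-1}$
  contributes $(1-p^{-2})p^{1-2b_i}$, and there are $\sigma$ of these. The
  first index with $b_i=0$ contributes $1-p^{-1}$. The product is
  $w_p(\mathcal{G}_p)$.
\end{proof}

For instance, the $p$-part of the cokernel is trivial with limiting probability
$1-1/p$. For matrices with $n^2$ independent entries of the same law, the limit
is $\prod_{i\ge1}(1-p^{-i})$ \cite{Wood}.

\end{document}
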